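# Paying it forward evolves and rescues indirect reciprocity under strict standing when reputations have a small reading cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity takes two forms. Downstream reciprocators help those with a good reputation, and upstream reciprocators help because they have been helped. Why selection should favor the second form in a large, well-mixed population is a long-standing question. Models that integrate both forms in one strategy have protected it with norms that demand forwarding. Here we show that no such demand is needed. We study the replicator dynamics of the giving game with benefit $b$, cost $c<b$, and a small cost $\kappa>0$ of reading a public reputation. The norm is strict standing: whoever refuses a good recipient is bad from then on. Upstream rules alone end in defection, and so do memoryless downstream rules alone, from almost every initial state. When all sixteen one-round rules that may use both kinds of information compete, the cooperation rate converges to $1-\kappa/c-\kappa/b$, from a share of initial states that tends to one as $\kappa\to0$. From almost all of these states, integrated reciprocators reach a frequency above $(c/b)(1-c/b)$. High cooperation also survives any finite set of rivals with finite memory. For the sixteen rules, it survives in time average under sufficiently rare mutation, forgiveness and errors.

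## Introduction

Reciprocity explains much of the cooperation among unrelated individuals (1). Among strangers it must be indirect, and it can run in two directions (2). In downstream reciprocity, a donor rewards a recipient who has treated others well. In upstream reciprocity, or 'paying it forward', a donor passes on help received from someone else. The first has a well-developed theory (2,3). The second is well documented, often alongside the first (4), but is harder to explain, because what one stranger did says nothing specific about the next. Existing explanations use small groups, direct reciprocity or assortment (5-7). When several forms of reciprocity compete in simulations, the upstream form is rarely favored (8).

Sasaki, Uchida, Okada and Yamamoto (9) proposed the *integrated reciprocator*, who helps anyone after being helped and otherwise helps only the good. For $b>2c$ it can coexist stably with defectors. They noted that pure upstream reciprocators can upset this coexistence, and they left open the combination with higher-order norms. Later work obtained stability against other rules and against complexity costs (10,11). It also found, in a model with punishment, that such costs destroy cooperation when the upstream component is removed (11). In those two studies, however, only players who behave as integrated reciprocators count as good. A further study finds coexistence of separate upstream and downstream types, in simulations and in a model with fixed levels of gratitude and reputation (12).

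Two questions therefore remain. Does selection favor forwarding when a player who never forwards is just as well regarded? And does integration achieve anything that downstream reciprocity cannot?

We answer both in the affirmative for a strict standing norm, when reading a reputation has a small cost. Small costs are known to undermine conditional cooperation (13-15), and in our model each form of reciprocity fails alone. With both forms available, the outcome is reversed for every $b>c$: as the cost tends to zero, almost the whole state space leads to almost full cooperation. The reason is that being refused is a free observation of how common free riders currently are. The integrated reciprocator pays for reputations when they are most likely to be useful. This benefits the individual, and it also damps the oscillations that would destroy cooperation.

## Results

**The setup.** The population is infinite and well mixed. In each round, every player is a donor once and a recipient once, with random partners. Helping costs the donor $c$ and gives the recipient $b>c>0$. Every player has a public image, good or bad. A donor acts in one of four modes:

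- C: help without reading the recipient's image.
- D: refuse without reading it.
- S ('screen'): pay $\kappa$ to read it, and help only if it is good.
- A: pay $\kappa$ to read it, and help only if it is bad.

Throughout, $0<\kappa<c(1-c/b)$. A *one-round rule* is a pair of modes. The first is used after receiving help in the previous round, and the second after being refused. These sixteen pairs are the deterministic action rules of ref. 9. They include the cooperator X = CC, the defector Y = DD, the integrated reciprocator Z = CS, its reverse Z′ = SC, and the downstream reciprocator W = SS (Table 1). More generally, a *finite-memory rule* chooses a mode, possibly at random, from the last $n$ actions received, for some $n$.

The assessment rule is *strict standing*. Everyone starts good, a donor who refuses a good recipient becomes permanently bad, and nothing else changes an image. The norm takes no account of whether the donor was helped. We call a rule *honest* if it uses only C and S, and a *free rider* otherwise.

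As in ref. 9, images and memories equilibrate before selection acts. The frequency $x_f$ of rule $f$ follows the replicator dynamics (16),

$$\dot x_f=x_f(P_f-\bar P),\tag{1}$$

where $P_f$ is the long-run payoff per round and $\bar P$ is its average. All rules under consideration are initially present. We write $y$ for the total frequency of free riders. The *cooperation rate* is the probability that a random donor helps.

**Each form of reciprocity collapses alone.** The first theorem gives the baseline.

**Theorem 1.** *(a) Consider finitely many finite-memory rules, including Y, that never read images. The cooperation rate has a finite integral over all time.*

*(b) Consider the four rules CC, DD, SS and AA, which ignore the help received. Almost every orbit converges to the all-defector state. The same holds if AA is omitted.*

Part (b) holds however small $\kappa$ is. A cooperative rest point exists, but it repels nearby orbits.

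**Why selection favors paying it forward.** In equilibrium, honest players are good and free riders are bad. Screening costs $\kappa$ and saves $c$ with probability $y$. An honest rule that screens with probability $s_f$ therefore earns

$$P_f=P_X+c\,s_f\,(y-y^*),\qquad y^*=\kappa/c.\tag{2}$$

Suppose that Y is the only free rider. Then a good player is refused with probability $y$, so $s_Z=y$, and

$$P_Z-\big[(1-y^*)P_X+y^*P_W\big]=c\,(y-y^*)^2.\tag{3}$$

Thus $x_Z/(x_X^{1-y^*}x_W^{y^*})$ increases whenever $y\neq y^*$. Integrated reciprocators gain on this mixture of cooperators and downstream reciprocators when free riders are rare and also when they are common.

**Integrated reciprocity rescues cooperation.** The main theorem shows that this gain comes in time to prevent the collapse, whichever other rules are present. Assume that

$$\frac{\kappa}{c}<\min\Big\{\frac cb,\ \frac12\Big(1-\frac cb\Big)^2\Big\},\tag{4}$$

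and consider states that satisfy

$$\min\{x_Z,x_W\}\;y^{\kappa/(b-\kappa)}\Big(\frac{x_Y}{y}\Big)^{b/c}\ \ge\ \frac{5\kappa}{c\,(1-c/b)^2}.\tag{5}$$

For any $b>c$ and any interior state, both conditions hold once $\kappa$ is small enough. Hence, for a fixed set of rules, the share of the state space that satisfies Eq. (5) tends to one as $\kappa\to0$.

**Theorem 2.** *Assume Eq. (4). Take any finite set of finite-memory rules that contains Y, Z and W, and any initial state satisfying Eq. (5). Then $x_Z$ and $x_W$ stay bounded away from zero, $y$ converges to $\kappa/c$, and the lower limit of the cooperation rate is at least $(1-\kappa/c)^2$.*

**The evolution of forwarding and diversity.** Let $s_f(d)$ be the screening probability of an honest rule that is refused with probability $d$. Let $q_f=x_f/(1-y)$ be its share among honest players. We define the *forwarding response* as

$$\sigma=\sum_{f\text{ honest}}q_f\,s_f'(d).$$

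For one-round rules, $\sigma=q_Z-q_{Z'}$. This is the amount by which receiving help raises an honest donor's probability of helping unconditionally.

**Theorem 3.** *(a) A rest point consisting of Y and one or more honest finite-memory rules is unstable unless $\sigma>(c/b)(1-c/b)$.*

*(b) Assume Eq. (4). Take all sixteen one-round rules, or any subset containing Y, Z and W. Every orbit whose initial state satisfies Eq. (5) converges to a rest point. In the limit, all honest rules in the set survive, Y has frequency $\kappa/c$, all other free riders are extinct, and the cooperation rate is $1-\kappa/c-\kappa/b$. For almost every such initial state, the limit satisfies*

$$x_Z-x_{Z'}>\frac cb\Big(1-\frac cb\Big).\tag{6}$$

The bound in Eq. (6) depends on neither $\kappa$ nor the initial state. So integrated reciprocators can start at any small frequency and still rise above it, provided $\kappa$ is small enough. Pure upstream reciprocators, the threat identified in ref. 9, die out.

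For example, take $b=5$, $c=1$ and $\kappa=0.01$. With X, Y and W alone, almost every population ends in defection. With Z added, every population with $x_Z,x_W\ge0.08$ and $x_Y\ge0.001$ ends with a cooperation rate of 98.8%.

**Robustness against mutation, errors and forgiveness.** The limits in Theorem 3 generally lie in a continuum of rest points. Perturbations along such a continuum are fatal in Model I of ref. 9. We therefore add mutation toward a distribution $m$ with positive entries:

$$\dot x_f=x_f(P_f-\bar P)+\mu\,(m_f-x_f).\tag{7}$$

**Theorem 4.** *Take the sixteen one-round rules and assume Eq. (4). Let both the initial state and $m$ satisfy Eq. (5). There are positive constants $\mu_0,\delta,K$, depending on these data, such that for $0<\mu<\mu_0$ we have $x_Z,x_W\ge\delta$ at all times, and*

$$\limsup_{T\to\infty}\frac1T\int_0^T\Big(y-\frac\kappa c\Big)^2dt\le K\mu .$$

*The long-run average cooperation rate is at least $(1-\kappa/c)^2-K\sqrt\mu$.*

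*For each such $\mu$, these conclusions also hold if each bad player is forgiven with probability $\nu>0$ per round and each intended action is reversed with probability $\epsilon$, provided that $\nu$ and $\epsilon/\nu$ are small enough.*

Any fixed $m$ qualifies when $\kappa$ is small, even one that is strongly biased against Z.

## Discussion

Sasaki et al. suggested that forwarding and rewarding are both needed to maintain a diverse, cooperative society (9). Our results make this precise in a setting where the norm does not ask for forwarding. Reputation deters free riding, while the response to received help adjusts how often reputations are read. Without that response, screening can increase only through selection, so it lags behind the free riders and then overshoots. With it, screening increases within one round.

Compared with the coexistence in refs. 9 and 10, the requirement $b>2c$ disappears. The frequency of defectors is $\kappa/c$, which vanishes with the reading cost, instead of $c/(b-c)$. As in ref. 9, errors are not needed to keep discrimination alive.

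Several ingredients have precedents. Costly information is acquired only if there is something left to find out (17), and costly social awareness can maintain variation in trustworthiness (18). Trust has been modeled as reduced monitoring of a long-term partner (19), whereas here the experience comes from a different person each time. Our Lyapunov function builds on the relative entropy of replicator theory (16) and is in the spirit of passivity arguments for population games (20).

Strict standing is the main restriction. When Y is the only free rider, it produces the same images as Standing (21) and Staying (22), two of the leading eight norms (3). In that case Theorems 1-3 hold for these norms too. For all sixteen rules, we have treated only rare forgiveness. We have not estimated $\mu_0$, which may be extremely small, and we have not treated finite populations. Honest rules earn equal payoffs at the limiting rest points, so our claims concern dynamics and not strict equilibrium. Finally, Theorem 1(b) concerns memoryless rules. Other sources of information about free riders, such as remembered images, might play the role that received help plays here.

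The model makes a testable prediction. When reputations can be looked up at a cost, people who have just been helped should look less often before they help.

## Materials and Methods

**Image dynamics and payoffs.** Suppose that $x_Y>0$ and $y<1$. Honest players never become bad. In each round, a good player is refused with probability at least $x_Y$ and helped with probability at least $1-y$. Every finite history therefore recurs, and every free rider eventually uses D or A against a good recipient. In equilibrium, the bad players are thus exactly the free riders. We keep this assignment on the boundary of the state space.

Let $d$ and $e$ be the probabilities that a good and a bad player are refused. For one-round rules, $(d,e)$ is a fixed point of an affine map. Since Y ignores its memory, this map has Lipschitz constant at most $1-x_Y$ in the maximum norm. The fixed point is therefore unique, and payoffs are smooth near every state with $x_Y>0$. Longer memories may allow several fixed points. In that case our proofs apply to every solution of Eq. (1), under any measurable choice among them.

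Let $s=\sum_f q_fs_f$ be the mean screening probability of honest players, and put $a=x_Y/y$. Let $h_G$ and $h_B$ be the probabilities that a random free rider helps a good and a bad recipient. Let $k$ be the free riders' mean expenditure on helping and reading. Then

$$d=y(1-h_G),\qquad 1-e=(1-y)(1-s)+yh_B,\qquad k\ge c\,[(1-y)h_G+yh_B].\tag{8}$$

Define

$$r=\frac cb,\qquad \Delta=cy-\kappa,\qquad L(y)=b(1-y)+\Delta,\qquad \rho(y)=\frac c{L(y)},\qquad s^*=\rho(y^*)=\frac r{1-y^*}.$$

We have $c-\kappa\le L<b$ and $s^*<1$. Also,

$$\rho'(y)=c(b-c)/L^2>r(1-r).$$

An honest rule earns $b(1-d)-c+s_f\Delta$, which gives Eq. (2). Rule Y earns $b(1-e)$, and free riders on average earn $k$ less than Y. By Eq. (8), $e-d=(1-y)s+y(h_G-h_B)$. Eq. (1) therefore yields

$$\dot q_f=q_f(s_f-s)\Delta,\qquad \dot y=y(1-y)\,(c-sL-J),\qquad \dot a=ak,\tag{9}$$

where $J=by(h_G-h_B)+k$. We will also use the function

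$$U(y)=(1+\eta)\ln\frac{L(y)}b-\eta\ln y-\ln(1-y),\qquad \eta=\frac\kappa{b-\kappa}.\tag{10}$$

Differentiation gives $U'=\Delta/[y(1-y)L]$. So $U$ has its unique minimum at $y^*$, and it tends to infinity at $0$ and $1$.

**Two standard facts.** We use the following results on smooth flows.

(i) The initial states whose orbits converge to a rest point having an eigenvalue with positive real part form a null set, even if these rest points are not isolated. Indeed, each such point has a neighborhood in which all forward-trapped orbits lie on a center-stable manifold of lower dimension (ref. 23, Theorem III.7). Countably many neighborhoods suffice, and the time-$n$ maps pull null sets back to null sets.

(ii) Suppose that a compact invariant set contains finitely many rest points, ordered so that every other orbit in the set runs from an earlier one to a later one. Then any $\omega$-limit set contained in it is a single rest point. This holds because $\omega$-limit sets are connected and internally chain recurrent (24).

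**Proof of Theorem 3(a).** Restrict the dynamics to the invariant face spanned by the rules present. There $d=y$ and $J=0$, so $\dot y=y(1-y)L(\rho-s)$. At the rest point, either $\Delta=0$ or all the $s_f$ are equal. In both cases, $\dot q$ vanishes for every $q$ at this value of $y$. The trace of the Jacobian on the face is therefore

$$\frac{\partial\dot y}{\partial y}=y(1-y)L\,\big(\rho'(y)-\sigma\big).$$

If $\sigma\le r(1-r)$, the trace is positive, so some eigenvalue has positive real part. ∎

**Proof of Theorem 1.** (a) If nobody reads images, everyone receives the same expected benefit. Then $P_Y-\bar P$ equals $c$ times the cooperation rate. The integral of that rate is at most $c^{-1}\ln(1/x_Y(0))$.

(b) First consider the triangle XYW. Here $s=q_W$, and

$$\dot s=s(1-s)\Delta,\qquad \dot y=y(1-y)L(\rho-s).$$

The only interior rest point is Q $=(s^*,y^*)$. The function

$$F_0=-s^*\ln s-(1-s^*)\ln(1-s)+U(y)$$

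has its unique minimum at Q and tends to infinity at the boundary. Its derivative is $\dot F_0=\Delta\,(\rho(y)-\rho(y^*))$, which is positive for $y\ne y^*$. No orbit other than Q stays on the line $y=y^*$. By LaSalle's principle, every other interior orbit comes from Q and has its $\omega$-limit set in the boundary.

The boundary rest points are X, Y, W and the point N on edge WY with $y=1-\kappa/(b-c)$. The boundary orbits run N→W, W→X, X→Y and N→Y. By fact (ii), every interior orbit other than Q converges to a boundary rest point. Fact (ii) then applies to the whole triangle, with the order Q, N, W, X, Y.

Now add AA. All payoffs are affine functions of the state, and $P_Y-P_{AA}\ge\kappa$. So AA dies out, and every $\omega$-limit set lies in the triangle. It is therefore one of the five rest points.

Four of these have an eigenvalue with positive real part. At X, rule Y invades at rate $c$. At W, rule X invades at rate $\kappa$. At N, the eigenvalue along the edge is $y(1-y)(b-c)$. At Q we have $\sigma=0$, so the preceding proof applies. By fact (i), almost every orbit converges to Y, with or without AA. ∎

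**A Lyapunov function for all rules.** From now on assume Eq. (4). It implies

$$y^*<\tfrac13,\qquad y^*<s^*,\qquad 1-s^*\ge\tfrac12(1-r),\qquad \eta\le\tfrac r2 .$$

Define

$$\alpha=\frac{s^*-y^*}{1-y^*}\in(0,1),\qquad y_1=1-\frac{\kappa}{(b-c)(1-s^*)}.$$

The inequality $y_1>y^*$ is equivalent to $y^*<(1-r)^2$, so it holds. Put

$$F=-(1-\alpha)\ln q_Z-\alpha\ln q_W+U(y),\qquad \Phi=F-\frac bc\ln a,\tag{11}$$

$$\Gamma(y)=\frac{c(1-\alpha)(b-c)}{L(y)}\,(y-y^*)^2\,(y_1-y).$$

**Lemma.** *For any set of rules as in Theorem 2,*

$$\dot F=-\Gamma(y)+R,\qquad R=\Delta\,yh_G\Big(1-\alpha-\frac bL\Big)+\frac\Delta L\,(byh_B-k),\tag{12}$$

*and*

$$\dot\Phi\le-\Gamma(y)-k/4.\tag{13}$$

*Proof.* Since $s_Z=d$ and $s_W=1$, Eq. (9) gives

$$\dot F=\Delta\,[s-\alpha-(1-\alpha)d]+\Delta(\rho-s)-\frac\Delta LJ .$$

The terms in $s$ cancel, which removes all dependence on the other honest rules. Substituting $d=y-yh_G$ gives $\dot F=-\Delta\,p(y)/L+R$, where

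$$p(y)=[\alpha+(1-\alpha)y]\,L(y)-c .$$

This quadratic has leading coefficient $-(1-\alpha)(b-c)$, and it satisfies $p(y^*)=0$ and $p(1)=-\kappa$. Since $(1-\alpha)(1-y^*)=1-s^*$, it equals $(1-\alpha)(b-c)(y-y^*)(y_1-y)$. This proves Eq. (12).

Suppose that $y\ge y^*$. The first term of $R$ is nonpositive because $L<b$. Also $0\le\Delta/L\le1$, and $byh_B\le(b/c)k$ by Eq. (8). Hence $R\le(b/c-1)k$.

Suppose that $y<y^*$. Dropping nonpositive terms gives $R\le(|\Delta|/L)(byh_G+k)$. Here

$$\frac{|\Delta|}L\le\frac{cy^*}{b(1-y^*)}\le\frac r2,\qquad byh_G\le\frac{y}{1-y}\,\frac kr\le\frac k{2r}.$$

Hence $R\le3k/4$.

In both cases $R\le(b/c-1/4)k$. Since $\dot\Phi=\dot F-(b/c)k$, Eq. (13) follows. ∎

**Proof of Theorem 2.** We first show that Eq. (5) implies

$$y<y_1\quad\text{and}\quad\Phi<U(y_1).\tag{14}$$

We have $1-y_1\le2\kappa/[b(1-r)^2]$. Since $1-y\ge\min\{x_Z,x_W\}$, Eq. (5) gives $y<y_1$.

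Next, $L/b\ge2r/3$ and $\eta\le r/2$. Using $r^{r/2}>0.83$ on $(0,1)$, we obtain

$$(L/b)^{1+\eta}\ge(2/3)^{3/2}\,r^{r/2}\,r>2r/5 .$$

Eq. (10) then gives $\exp U(y_1)>c(1-r)^2/(5\kappa)$. On the other hand, Eqs. (10,11) give

$$\exp(-\Phi)=x_Z^{1-\alpha}x_W^{\alpha}\,y^\eta a^{b/c}\,(b/L)^{1+\eta}.$$

This is at least the left side of Eq. (5), which proves Eq. (14).

Choose $\ell$ with $\Phi(x(0))<\ell<U(y_1)$, and let

$$\Omega=\{\Phi\le\ell,\ y\le y_1\}.$$

The function $\Phi$ is $U(y)$ plus three nonnegative terms. Therefore $\Omega$ is compact, and $x_Y$, $x_Z$, $x_W$ and $y_1-y$ are bounded away from zero on it. In particular, $\Gamma\ge\gamma_0(y-y^*)^2$ on $\Omega$ for some $\gamma_0>0$.

By Eq. (13), $\Phi$ cannot increase while $y<y_1$, so the orbit never leaves $\Omega$. Since $\Phi$ is bounded below,

$$\int_0^\infty\big[(y-y^*)^2+k\big]\,dt<\infty.\tag{15}$$

Because $\dot y$ is bounded, $y\to y^*$. Honest donors always help honest recipients, so the cooperation rate is at least $(1-y)^2$. ∎

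**Proof of Theorem 3(b).** A bad player is refused with probability at least $x_Y$ and helped with probability at least $x_Z(1-y)$. Every one-round rule other than Y spends at least $\kappa$ after one of these two experiences. On $\Omega$ we therefore have, for some $\gamma_1>0$,

$$\gamma_1(1-a)\le k\le(c+\kappa)(1-a),\qquad h_G,h_B\le1-a.\tag{16}$$

By Eq. (9), $1-a\to0$ exponentially, and hence $J\to0$. The vector field is smooth on the compact set $\Omega$, so $\dot y$ is uniformly continuous in time. Since $y$ converges, $\dot y\to0$. Eq. (9) now gives $s\to s^*$.

To show that $q$ converges, put

$$\theta(t)=\int_0^t\Delta\,d\tau,\qquad \Lambda(t)=\int_0^t(d-y^*)\Delta\,d\tau .$$

The second integrand equals $c(y-y^*)^2-yh_G\Delta$, so $\Lambda$ converges by Eqs. (15,16). By Eq. (9), the shares of X, Z, Z′ and W are proportional to

$$q_X(0),\qquad q_Z(0)\exp(y^*\theta+\Lambda),\qquad q_{Z'}(0)\exp((1-y^*)\theta-\Lambda),\qquad q_W(0)\exp\theta .$$

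Let $G(\theta,\Lambda)$ be the mean of $0,\ y^*,\ 1-y^*,\ 1$ under these weights. It is continuous, and it is strictly increasing in $\theta$ because its derivative is a positive variance. For each $\Lambda$, its range contains the interval $(y^*,1)$, which contains $s^*$. Since $d\to y^*$ and $s\to s^*$, we have $G(\theta(t),\Lambda(t))\to s^*$. Thus $\theta$ has a finite limit, and $q$ converges to a point at which every honest rule in the set is present.

The limiting cooperation rate is

$$(1-y^*)(1-s^*y^*)=1-\kappa/c-\kappa/b .$$

If the limit has $\sigma<\rho'(y^*)$, the proof of part (a) gives an eigenvalue with positive real part. By fact (i), this occurs only for a null set of initial states. For all other initial states,

$$x_Z-x_{Z'}=(1-y^*)\sigma\ge(1-y^*)\rho'(y^*)=\frac{r(1-r)}{1-y^*}>r(1-r).\qquad∎$$

**Proof of Theorem 4.** By Eq. (14), we may choose $\ell<U(y_1)$ greater than both $\Phi(x(0))$ and $\Phi(m)$. Define $\Omega$ as before. All estimates below are uniform on $\Omega$.

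*The mutation terms.* Mutation adds $O(\mu)$ to $\dot\Phi$. Let $m_H$ be the total weight of $m$ on honest rules, and put $\hat m_f=m_f/m_H$. Mutation adds $\mu M$ to $\dot F$, where

$$M=\frac{m_H}{1-y}\Big[1-(1-\alpha)\frac{\hat m_Z}{q_Z}-\alpha\frac{\hat m_W}{q_W}\Big]+U'(y)\,(1-m_H-y).$$

At $y=y^*$ the last term vanishes. There, since $y^*$ minimizes $U$, the inequality of arithmetic and geometric means gives

$$(1-\alpha)\frac{\hat m_Z}{q_Z}+\alpha\frac{\hat m_W}{q_W}\ \ge\ \Big(\frac{\hat m_Z}{q_Z}\Big)^{1-\alpha}\Big(\frac{\hat m_W}{q_W}\Big)^{\alpha}\ \ge\ \exp\big(F-\Phi(m)\big).$$

Fix $\ell'$ with $\Phi(m)<\ell'<\ell$. By compactness, there is $\gamma>0$ such that $M\le-\gamma$ at all points of $\Omega$ with $F\ge\ell'$ and $|y-y^*|\le\gamma$.

*A trapping region.* Put $\lambda=\mu^{2/3}$ and

$$\Omega_\mu=\Omega\cap\{F\le\ell-\lambda\}.$$

For small $\mu$, we have $\ell-\lambda>\ell'$ and $F(x(0))<\ell-\lambda$. The orbit can leave $\Omega_\mu$ only by reaching $\Phi=\ell$ or $F=\ell-\lambda$.

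At a point of $\Omega_\mu$ with $\Phi=\ell$, we have $-(b/c)\ln a\ge\lambda$. By Eq. (16), $k$ is at least a constant multiple of $\lambda$. Hence $\dot\Phi\le-k/4+O(\mu)<0$ for small $\mu$.

At a point of $\Omega_\mu$ with $F=\ell-\lambda$, we have $1-a\le-\ln a\le\lambda$. By Eqs. (12,16), $R=O(\lambda|y-y^*|)$. Therefore

$$\dot F\le-\tfrac12\gamma_0(y-y^*)^2+O(\mu^{4/3})+\mu M .$$

If $|y-y^*|\le\gamma$, this is at most $-\gamma\mu+O(\mu^{4/3})$. Otherwise it is at most $-\gamma_0\gamma^2/2+O(\mu)$. Both bounds are negative for small $\mu$.

The orbit therefore stays in $\Omega_\mu$, which bounds $x_Z$ and $x_W$ from below. Along it,

$$\dot\Phi\le-\gamma_0(y-y^*)^2+O(\mu).$$

Integration gives the bound on the time average of $(y-y^*)^2$. The cooperation rate is at least $(1-y)^2\ge(1-y^*)^2-2|y-y^*|$, so its bound follows from the Cauchy-Schwarz inequality.

*Errors and forgiveness.* Fix $\mu$, and let $\nu$ and $\epsilon/\nu$ tend to zero. Consider any stationary state of images and memories at a point of $\Omega$.

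An honest player becomes bad only by error, so at most a fraction $\epsilon/\nu$ of honest players are bad. A good free rider becomes bad within two rounds with probability bounded away from zero. It suffices to receive the action that triggers D or A, and then to meet a good recipient and make no error. A bad spell lasts $1/\nu$ rounds on average, so only a fraction $O(\nu)$ of free riders are good.

Consequently, $(d,e)$ satisfies the unperturbed fixed-point equations up to a uniformly vanishing error. Their contraction constant $1-x_Y$ is bounded away from one on $\Omega$. So $(d,e)$, the payoffs and the vector field all converge uniformly on $\Omega$ to their unperturbed values.

The strict inequalities above hold on compact sets. They therefore persist in neighborhoods of those sets, and the orbit remains trapped. Once the perturbations of the vector field and of the cooperation rate are smaller than $\mu$, both time-average bounds also persist, with $K$ enlarged independently of $\mu$. ∎

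## Tables

| Rule | After being helped | After being refused | Honest |
|---|---|---|---|
| X, unconditional cooperator | C | C | yes |
| Z, integrated reciprocator | C | S | yes |
| Z′, reverse of Z | S | C | yes |
| W, downstream reciprocator | S | S | yes |
| Pure upstream reciprocator | C | D | no |
| Y, unconditional defector | D | D | no |

**Table 1. Six of the sixteen one-round rules.** The other ten are free riders.
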